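\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cJ}{{\cal J}}

\begin{document}

\title{Explicit Trellis Coded Quantizers with Excess Hamming Distortion of Optimal Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $G$ be a labelled directed graph with $2^R$ outgoing edges per vertex, used with the Viterbi algorithm to quantize a memoryless source with finite alphabet $A$. Let $D(G)$ be its asymptotic Hamming distortion per sample. Kieffer and Liao asked for a fast way to find $G$ with $D(G)$ close to the distortion-rate function $D(R)$. We construct deterministically a strongly connected aperiodic graph $G_N$ with at most $N$ vertices. It depends only on $A$, $R$ and $N$, and each edge can be computed in time polynomial in $\ln N$. For every source with positive letter probabilities and entropy above the integer rate $R$, the excess $D(G_N)-D(R)$ is $O((\ln N)^{-2})$ as $N\to\infty$, and no graphs with $N$ vertices achieve a smaller order. For equiprobable sources, $G_N$ also attains the best possible constant. The construction uses the exchangeability of the source in place of the randomness of a random trellis.
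\end{abstract}

\section{Introduction}
Let $R$ be a positive integer and let $A$ be a finite alphabet. By a {\it graph} we mean a finite strongly connected aperiodic directed graph with $2^R$ outgoing edges per vertex, each labelled by a letter of $A$. Loops and parallel edges are allowed. Let $d$ be Hamming distance, and let $X_1,X_2,\ldots$ be i.i.d.\ with distribution $p$ on $A$. A graph $G$ defines a trellis coded quantizer of rate $R$ \cite{MF}, whose distortion is
$$D(G)=\lim_{T\to\infty}T^{-1}E\Big[\min_y\sum_{t=1}^T d(X_t,y_t)\Big].$$
Here $y$ ranges over the label sequences of paths of length $T$ in $G$. The distortion-rate function $D(R)$ is a lower bound for $D(G)$.

Kieffer and Liao \cite{KL} showed how to compute $D(G)$ exactly. Their motivation was the open problem of finding quickly a graph with $D(G)$ as near to $D(R)$ as one wishes. The size of the graph matters too, since the Viterbi encoder visits every vertex for every sample. One would therefore like to write down, with no search, a graph that is as good as the best one of its size.

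We construct a graph $G_N$ with at most $N$ vertices, whose edges can each be computed deterministically in time polynomial in $\ln N$. The same graph serves all sources on $A$. Assume that $p$ is positive on $A$ and has entropy greater than $R$ bits. Theorems 1 and 2 give constants $K_+$ and $K_->0$, depending on $p$ and $R$, such that
\begin{equation}
\frac{K_--o(1)}{(\ln N)^2}\ \le\ \inf_G D(G)-D(R)\ \le\ D(G_N)-D(R)\ \le\ \frac{K_++o(1)}{(\ln N)^2},
\label{main}
\end{equation}
where the infimum is over graphs with at most $N$ vertices. For equiprobable sources, including the one studied in \cite{KL}, we have $K_-=K_+$. For other sources we do not determine the best constant. The results are asymptotic, and we make no claim for graphs of the sizes used in practice.

Good trellis source codes have long been known to exist. Viterbi and Omura \cite{VO} used random time-varying labels, and Gray \cite{Gray} proved the existence of time-invariant codes. The random permutation codes of \cite{MGL} and the computed labellings of \cite{ENA,QTIP,Balin} work well in experiments, but those papers do not prove that they approach $D(R)$. A block code of length $n$, such as a polar code \cite{KU}, can be run on a graph that stores its index. Then $\ln N$ is proportional to $n$, and even the best block codes have an excess of order $(\ln n)/n$ \cite{ZYW}. We know of no earlier explicit construction that reaches the order in (\ref{main}).

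The inverse square in (\ref{main}) is the Brunet--Derrida correction for branching random walks with selection \cite{BD,BG}. A similar law occurs in buffer control for variable-rate coding \cite{TGT}. The lower bound is a first moment argument of the kind used for such walks, and we include it to show how little the construction loses. The contribution of this paper is the construction.

The difficulty is that a random trellis uses fresh randomness at every step, while a stored seed of length comparable to $\ln N$ would waste a constant fraction of the state. We use certain input bits twice: they seed a hash of the state, and they permute the output block. Adding offsets to these bits then amounts to permuting the source samples, which does not change the expected distortion. So one fixed graph performs exactly as well as an ensemble with fresh seeds.

Drawing randomness from a typical input is an idea from derandomization \cite{GW}. Our hash combines universal hashing \cite{CW} with the manipulation detection polynomial of \cite{AMD}. Building a whole small ensemble into one code goes back to Justesen \cite{Justesen}, and our weighting of paths is that of the likelihood encoder \cite{SCP}.

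\section{The Graph}
Write $A=\{0,1,\ldots,|A|-1\}$. Let $k$ be a large odd integer, and put
$$a=\lceil(\ln k)^2\rceil,\quad v=a^3,\quad w=a^4,\quad n=10a^5,\quad b=w+2v,\quad M=k^4.$$
We identify bit strings, padded with zeros if necessary, with elements of the fields $F=GF(2^{2w})$ and $F'=GF(2^{an})$. Polynomial bases for these fields can be found deterministically in time polynomial in their degrees \cite{Shoup}. The graph is assembled from three maps.

\begin{description}
\item[Swaps.] Divide a word of $A^n$ into $5w$ pairs of pieces of length $a$. For $s\in\{0,1\}^{5w}$, let $\gamma_s$ exchange the two pieces of the $i$th pair whenever the $i$th bit of $s$ is $1$. Thus $\gamma_s\gamma_{s'}=\gamma_{s+s'}$, with addition modulo $2$.

\item[Hash.] A {\it register} is a list $z=(z^1,\ldots,z^k)$ of $b$-bit strings, viewed as elements of $F$. Write $s=(\sigma,\tau,\rho)$ with $\sigma,\tau\in F$ and $\rho\in\{0,1\}^w$, and define
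$$f_z(\sigma)=\sigma^{k+2}+\sum_{i=1}^k z^i\sigma^i,\qquad h(z,s)=[\tau f_z(\sigma)]+\rho,$$
where $[\,\cdot\,]$ keeps the first $w$ bits.

\item[Inner code.] A {\it header} consists of $\alpha,\beta\in F'$ and $(a+1)$-bit integers $t_1,\ldots,t_{|A|-1}$. For a string $u$ of $Rn-4w$ bits, cut $\alpha u+\beta$ into $n$ integers of $a$ bits each. Replace each of them by the number of $i$ for which $t_i$ does not exceed it. The result is a word $c(u)\in A^n$.
\end{description}

A {\it block step} reads $Rn$ bits $(s,\omega)$, where $s$ has $5w$ bits. If the current register is $z$, the step produces the word
\begin{equation}
\gamma_s\,c\big(\omega,h(z,s)\big).
\label{step}
\end{equation}
It then shifts the first $b$ bits of $\omega$ into the register as the new $z^1$, and discards the old $z^k$.

The graph is a machine that reads $R$ bits and writes one letter on each edge. At a vertex called the root, the zero input gives a loop and every other input starts a {\it frame}. A frame first reads a header and an initial register. It then runs for $M+1$ periods of $n$ edges each. During period $i\le M$ it reads the input of the $i$th block step, and during period $i+1$ it writes the resulting word. After that it returns to the root. Unused input bits are ignored, and unspecified labels are $0$. A frame has $Mn+O(kw)$ edges.

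A vertex records the position in the frame, the header, the register, the part of the block input read so far, and the word being written. We keep only the vertices reachable from the root. Every long enough path returns to the root, which has a loop, so the graph is strongly connected and aperiodic. Vertices can be named by strings of $kb+O(an)=(1+o(1))kw$ bits.

For large $N$, let $G_N$ be this graph for the largest odd $k$ whose names have at most $\log_2N$ bits. Then $G_N$ has at most $N$ vertices, and
\begin{equation}
kw\ln2=(1-o(1))\ln N.
\label{size}
\end{equation}
Given a vertex and $R$ input bits, the label and the next vertex are found with $O(k)$ field operations and some copying.

\begin{lemma}
Let $s$ be uniform on $\{0,1\}^{5w}$. Then $h(z,s)$ is uniform for each register $z$. If $z\ne z'$, then for all $s_0\in\{0,1\}^{5w}$ and $\eta,\eta'\in\{0,1\}^w$,
$$\Pr[h(z,s)=\eta,\ h(z',s+s_0)=\eta']\le\big(1+(k+1)2^{-w}\big)2^{-2w}.$$
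\end{lemma}

{\it Proof.} Because of $\rho$, the value $h(z,s)$ is uniform given $(\sigma,\tau)$. Write $s_0=(\sigma_0,\tau_0,\rho_0)$. The polynomial $f_z(\sigma)+f_{z'}(\sigma+\sigma_0)$ has degree at most $k+1$, and it is not zero. This is clear if $\sigma_0=0$. Otherwise its coefficient of $\sigma^{k+1}$ is $(k+2)\sigma_0=\sigma_0$, since $k$ is odd.

The polynomial therefore vanishes at $\sigma$ with probability at most $(k+1)2^{-2w}$. When it does not vanish, $h(z,s)+h(z',s+s_0)$ is uniform over the choice of $\tau$, and it does not depend on $\rho$. The probability in question is thus at most $2^{-2w}+(k+1)2^{-2w}2^{-w}$. $\Box$

\section{The Method}
From now on, $p$ is positive on $A$ and has entropy greater than $R$ bits. Put $r=R\ln2$ and $D=D(R)$, so that $0<D<D(0)$.

We use the standard description of the optimal test channel \cite[Section 2.5]{Berger}. There are $\lambda\in(0,\infty)$ and a distribution $q$ on $A$ with the following properties. Put
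$$Z(x)=\sum_y q(y)e^{-\lambda d(x,y)},\qquad \imath(x,y)=-\lambda d(x,y)-\ln Z(x).$$
If $(X,Y)$ has distribution $p(x)q(y)e^{\imath(x,y)}$, then $Y$ has distribution $q$, $Ed(X,Y)=D$ and $E\imath(X,Y)=r$. Moreover,
\begin{equation}
\sum_x p(x)e^{\imath(x,y)}\le1\quad\mbox{for every }y\in A.
\label{kkt}
\end{equation}
Define
$$U=E\,\Var\big(d(X,Y)\mid X\big),\qquad V=\Var\,\imath(X,Y),\qquad K_+=\frac{\pi^2V^2}{2\lambda^3U}.$$
Since $r>0$, $q$ is not a point mass. Hence $U>0$, and $V\ge\lambda^2U>0$.

For $\theta$ near $0$, let $\imath_\theta$ be defined like $\imath$, with the same $q$ but with $\lambda+\theta$ in place of $\lambda$, also inside $Z$. This gives a channel $P_\theta(y|x)=q(y)e^{\imath_\theta(x,y)}$. Let $D_\theta$ and $I_\theta$ be the means of $d$ and $\imath_\theta$ under $p(x)P_\theta(y|x)$. Differentiation gives $D_0'=-U$ and $I_\theta'=-(\lambda+\theta)D_\theta'$. Therefore
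\begin{equation}
I_\theta-r=\lambda U\theta+O(\theta^2),\qquad
(I_\theta-r)+\lambda(D_\theta-D)=\tfrac12U\theta^2+O(|\theta|^3).
\label{taylor}
\end{equation}

Extend $d$ and $\imath_\theta$ to words of length $n$ by summation, and extend distributions by taking products. For words, $\imath_\theta(x,y)$ depends on $y$ only through $\Delta=d(x,y)$, so we also write it as $\imath_\theta(x,\Delta)$. With $Q(\Delta|x)=q^n\{y:d(x,y)=\Delta\}$, the distribution of $\Delta$ under the channel is
\begin{equation}
P_\theta(\Delta|x)=e^{\imath_\theta(x,\Delta)}Q(\Delta|x).
\label{law}
\end{equation}

Constants may depend on $p$ and $R$. We call a quantity {\it negligible} if it is $o(k^{-c})$ for every $c$. For example, $e^{-ca}$ is negligible for each $c>0$.

We first show that the inner code contains enough suitable words. Call $y\in A^n$ {\it typical} for $x\in A^n$ if
\begin{description}
\item[(i)] $|\imath(x,y)-nr|\le v\ln2$, and
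\item[(ii)] exchanging the two pieces of any one pair in $y$ strictly increases $d(x,y)$.
\end{description}
Distortion is additive over the pairs. So by (ii), for given $x$ and $y$, at most one $s$ makes $\gamma_sy$ typical for $x$.

An {\it index} is a triple $j=(s,\omega,\eta)$, where $(s,\omega)$ is a block input and $\eta\in\{0,1\}^w$. There are $2^we^{nr}$ indices. The {\it word} of $j$ is $y(j)=\gamma_sc(\omega,\eta)$, and its {\it digest} is the string of the first $b$ bits of $\omega$.

Let $\cJ(x,\Delta)$ be the set of indices $j$ such that $d(x,y(j))=\Delta$, the word $y(j)$ is typical for $x$, and no other index with the same digest has a word typical for $x$. Put $\xi=k^{-5}$. Say that $(x,\Delta)$ is {\it served} if
\begin{equation}
|\cJ(x,\Delta)|\ge(1-\xi)\,2^we^{nr}Q(\Delta|x).
\label{served}
\end{equation}

\begin{lemma}
There is a header for which the pairs $(x,\Delta)$ that are not served have negligible probability under $p^n(x)P_0(\Delta|x)$.
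\end{lemma}

{\it Proof.} Take $t_i=\lfloor2^a\sum_{y<i}q(y)\rfloor$, and choose $\alpha,\beta$ independently and uniformly. The words $c(u)$ are then pairwise independent. Each has distribution $\tilde q^{\,n}$, where $|\tilde q(y)-q(y)|\le2^{-a}$ and $\tilde q$ vanishes wherever $q$ does. So $\tilde q^{\,n}$ and $q^n$ agree up to a factor which differs negligibly from $1$.

Under $p^n(x)P_0(y|x)$, condition (i) fails with negligible probability by Hoeffding's inequality, because $v^2/n=a/10$. Exchanging the pieces of one pair changes the distortion by a sum of $a$ bounded i.i.d.\ terms. Their mean is $2(E_{p\times q}d-D)\ge2(D(0)-D)>0$. So (ii) also fails with negligible probability.

Call $(x,\Delta)$ {\it regular} if $P_0(\Delta|x)\ge2^{-v}$ and if, given $(x,\Delta)$, the word $y$ is typical with probability at least $1-\xi/4$. There are only $n+1$ values of $\Delta$. By this fact and Markov's inequality, irregular pairs have negligible probability.

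Fix a regular pair and put $e_0=2^we^{nr}Q(\Delta|x)$. By (\ref{law}) and (i), $e_0\ge2^{w-2v}$. Let $C$ count the indices whose words are typical for $x$ and lie at distance $\Delta$ from $x$. Given $(x,\Delta)$, the distribution of $y$ is proportional to $q^n$. Hence
$$(1-\xi/3)e_0\le EC\le2e_0.$$
Each $(\omega,\eta)$ contributes $0$ or $1$ to $C$, and these contributions are pairwise independent. Chebyshev's inequality gives
$$\Pr[C<(1-\xi/2)e_0]\le72/(\xi^2e_0),$$
which is negligible.

It remains to remove the counted indices which share a digest with another index whose word is typical. Two such indices have different $(\omega,\eta)$, and the words of indices with different $(\omega,\eta)$ are independent. Each digest belongs to $2^{w-b}e^{nr}$ indices. By (i), the typical words have total $q^n$-probability at most $2^ve^{-nr}$. The expected number removed is therefore at most
$$2e_0\cdot2^{w-b}e^{nr}\cdot2\cdot2^ve^{-nr}=4e_02^{-v}.$$
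The number removed exceeds $\xi e_0/2$ with negligible probability.

Thus each regular pair is served except with uniformly negligible probability. Averaging over $(x,\Delta)$ yields the required $\alpha$ and $\beta$. $\Box$

\medskip
Next we vary $\theta$ from block to block so that the accumulated information stays in a strip. Put
$$W=(1-k^{-1/8})\,kw\ln2,\qquad \kappa=W^{-1/2}.$$
Let $\psi$ be the even function with $\psi(0)=0$ and
$$\psi'(S)=\begin{cases}\min\{(\pi/W)\tan(\pi S/W),\ \kappa\},&0\le S<W/2,\\ \kappa,&S\ge W/2.\end{cases}$$
In the rest of this section, $X_1,\ldots,X_M$ denote independent source {\it words} of length $n$. Start with $S_0=0$. For $i=1,\ldots,M$, put
$$\theta_i=-\frac{V\psi'(S_{i-1})}{\lambda U},$$
draw $\Delta_i$ from $P_{\theta_i}(\cdot|X_i)$, and put $S_i=S_{i-1}+\imath_{\theta_i}(X_i,\Delta_i)-nr$. Note that $\theta_i=O(\kappa)$ and $n\kappa\to0$.

\begin{lemma}
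The probability that $|S_i|>W/2+W^{3/4}$ for some $i\le M$ is negligible. Moreover,
$$E\sum_{i=1}^M\Delta_i\le Mn\Big(D+\frac{K_++o(1)}{W^2}\Big).$$
\end{lemma}

{\it Proof.} Given the past, the increment $\delta_i=S_i-S_{i-1}$ is distributed as a sum of $n$ bounded i.i.d.\ terms. By (\ref{taylor}), uniformly over the past,
\begin{equation}
\begin{aligned}
E[\delta_i\mid\mbox{past}]&=-(1+o(1))\,nV\psi'(S_{i-1}),\\
E[\delta_i^2\mid\mbox{past}]&=(1+o(1))\,nV,\qquad|\delta_i|=O(n).
\end{aligned}
\label{mom}
\end{equation}

Suppose that $S_i>W/2+W^{3/4}$. Let $i_0<i$ be the last time with $S_{i_0}\le W/2$, and put $t=i-i_0-1$. Then $S_{i_0+1}\le W/2+O(n)$, and each of the next $t$ increments has conditional mean at most $-nV\kappa/2$. So the martingale part of those increments sums to at least $(W^{3/4}+tnV\kappa)/2$. For fixed $i_0$ and $i$, Azuma's inequality bounds the probability of this by
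$$\exp\Big(-c\,\frac{(W^{3/4}+tnV\kappa)^2}{tn^2}\Big)\le\exp(-c'W^{1/4}/n),$$
for constants $c,c'>0$. Summing over $i_0$ and $i$, and treating negative values in the same way, proves the first assertion. It follows that $|ES_M|=O(W)$.

Put $\chi=(\pi/W)^2+(\psi')^2$. The function $\psi'$ is Lipschitz, and almost everywhere $0\le\psi''\le\chi$. Hence $|\chi'|\le2\kappa\chi$, so $\chi$ changes by a factor $1+o(1)$ over a distance $O(n)$. Taylor's formula gives
$$\psi(S_i)\le\psi(S_{i-1})+\psi'(S_{i-1})\delta_i+\tfrac12(1+o(1))\chi(S_{i-1})\delta_i^2.$$
Taking expectations and using (\ref{mom}),
$$E\psi(S_i)-E\psi(S_{i-1})\le\frac{nV}2\Big[(1+o(1))\frac{\pi^2}{W^2}-(1-o(1))E\psi'(S_{i-1})^2\Big].$$
Since $\psi\ge0=\psi(S_0)$, summation gives
$$\sum_{i=1}^ME\psi'(S_{i-1})^2\le(1+o(1))M\pi^2/W^2.$$
Finally, the second equation in (\ref{taylor}) gives
$$\lambda\Big(E\sum_i\Delta_i-MnD\Big)=(1+o(1))\frac{nV^2}{2\lambda^2U}\sum_iE\psi'(S_{i-1})^2-ES_M.$$
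As $W^3=o(Mn)$, the second assertion follows. $\Box$

\medskip
We can now show that the paths of $G_N$ do as well as this ideal process.

\begin{theorem}
Fix $A$ and the positive integer $R$. For all large $N$, the graph $G_N$ is strongly connected and aperiodic, with at most $N$ vertices and $2^R$ outgoing edges per vertex. The label and endpoint of any edge can be computed deterministically in time polynomial in $\ln N$. For every distribution $p$ which is positive on $A$ and has entropy greater than $R$ bits,
$$D(G_N)\le D(R)+\frac{K_++o(1)}{(\ln N)^2}\qquad(N\to\infty).$$
\end{theorem}

{\it Proof.} Only the distortion bound remains to be proved. Fix the header of Lemma 2.

{\it Step 1: plans.} Given source words $x=(x_1,\ldots,x_M)$, we draw a random {\it plan} $\zeta=(\zeta_{1-k},\ldots,\zeta_M)$. The entries $\zeta_i$ with $i\le0$ are independent uniform $b$-bit strings, and each is regarded as its own digest. For $i\ge1$, run the process of Lemma 3 with $X_i=x_i$. If $(x_i,\Delta_i)$ is served and $|S_i|\le W/2+W^{3/4}$, choose $\zeta_i$ uniformly from $\cJ(x_i,\Delta_i)$. Otherwise abandon the plan.

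Let $\mu_x(\zeta)$ be the probability of completing the plan with outcome $\zeta$, and let $|\mu_x|$ be the total mass. Put $\Delta(\zeta)=\sum_{i=1}^Md(x_i,y(\zeta_i))$.

The word $X_i$ is independent of $\theta_i$, and $P_{\theta_i}(\Delta|x_i)\le2P_0(\Delta|x_i)$ because $n\kappa\to0$. So Lemmas 2 and 3 show that $E(1-|\mu_X|)$ is negligible.

Given $x$, the entries up to $\zeta_i$ determine $S_i$. By (\ref{law}) and (\ref{served}), the conditional probability of any particular value of $\zeta_i$, $i\ge1$, is at most
$$(1-\xi)^{-1}2^{-w}e^{S_i-S_{i-1}}.$$
For $i\le0$ it is $2^{-b}\le2^{-w}$. These bounds telescope, and $(1-\xi)^{-M}\le2$. Thus, for any interval $I\subset\{1-k,\ldots,M\}$, any prescribed entries on $I$, and any earlier history,
\begin{equation}
\Pr[\mbox{the plan takes the prescribed entries on }I\mid\mbox{history}]\le\Lambda2^{-w|I|},
\label{spread}
\end{equation}
where $\Lambda=2\exp(W+2W^{3/4})$. By the choice of $W$, the number $\Lambda2^{-w(k-1)}$ is negligible.

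{\it Step 2: offsets.} Let $g=(g_1,\ldots,g_M)$ consist of independent uniform elements of $\{0,1\}^{5w}$, independent of the source. For a completed plan, write $\zeta_i=(s_i,\omega_i,\eta_i)$ for $i\ge1$. Let $z_i$ be the list of digests of $\zeta_{i-1},\ldots,\zeta_{i-k}$. Call $\zeta$ {\it realized} if
\begin{equation}
h(z_i,s_i+g_i)=\eta_i,\qquad i=1,\ldots,M.
\label{real}
\end{equation}

Consider the path through a frame that reads the fixed header, the initial register $z_1$, and the block inputs $(s_i+g_i,\omega_i)$. Its register before the $i$th block step is $z_i$. If $\zeta$ is realized, then by (\ref{step}) its $i$th word is $\gamma_{g_i}y(\zeta_i)$.

Let $m(x,g)$ be the least total distortion, over all paths through a frame, between the $M$ words written and $\gamma_{g_1}x_1,\ldots,\gamma_{g_M}x_M$. Then $m(x,g)\le Mn$, and $m(x,g)\le\Delta(\zeta)$ for every realized $\zeta$. The permuted words $\gamma_{g_i}X_i$ are again independent with distribution $p^n$. Concatenating frames therefore gives
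\begin{equation}
D(G_N)\le\frac{E\,m(X,g)+O(kw)}{Mn}.
\label{frame}
\end{equation}
The offsets appear only in this analysis, and are not part of the graph.

{\it Step 3: the second moment.} Fix $x$ and put
$$\Phi=2^{wM}\sum_\zeta\mu_x(\zeta)\,1\{\zeta\mbox{ is realized}\}.$$
The $i$th condition in (\ref{real}) depends on $g$ only through $g_i$. By Lemma 1, each plan is realized with probability $2^{-wM}$, so $E_g\Phi=|\mu_x|$.

For two plans, let $\ell(\zeta,\zeta')$ be the number of $i\in\{1,\ldots,M\}$ with $z_i=z_i'$. At such $i$, both conditions hold with probability at most $2^{-w}$. At all other $i$, apply Lemma 1 with $s_0=s_i+s_i'$. This gives
\begin{equation}
E_g\Phi^2\le\big(1+(k+1)2^{-w}\big)^M\sum_{\zeta,\zeta'}\mu_x(\zeta)\mu_x(\zeta')\,2^{w\ell(\zeta,\zeta')}.
\label{second}
\end{equation}
The factor in front differs negligibly from $1$.

By the definition of $\cJ(x_i,\Delta)$, two plans of positive $\mu_x$-mass have the same digest at time $i$ only if their entries at time $i$ are equal. Consider the maximal intervals on which the two plans agree. An interval $I$ of length at least $k$ contributes at most $|I|-k+1$ to $\ell$, and shorter intervals contribute nothing. Hence
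$$2^{w\ell(\zeta,\zeta')}\le\sum_{\cal I}\prod_{I\in{\cal I}}2^{w(|I|-k+1)}\,1\{\zeta'=\zeta\mbox{ on }I\},$$
where ${\cal I}$ runs over all families of disjoint intervals of length at least $k$, including the empty family.

Fix $\zeta$ and ${\cal I}$, and apply (\ref{spread}) to $\zeta'$ on the intervals of ${\cal I}$ from left to right. There are at most $(M+k)^2$ intervals, so the double sum in (\ref{second}) is at most
$$\sum_{t\ge0}\big((M+k)^2\Lambda2^{-w(k-1)}\big)^t.$$
This exceeds $1$ by a negligible amount. Consequently $E_g(1-\Phi)^2$ is at most $2(1-|\mu_x|)$ plus a negligible term, uniformly in $x$. Averaging over $X$ shows that $E|1-\Phi|$ is negligible.

{\it Step 4: the distortion.} We have $m\le m\Phi+Mn|1-\Phi|$, and
$$E_g[m\Phi]\le\sum_\zeta\mu_x(\zeta)\Delta(\zeta).$$
The average of the right side over $X$ is at most $E\sum_i\Delta_i$. Lemma 3 and (\ref{frame}) now give
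$$D(G_N)\le D+\frac{K_++o(1)}{W^2}+O\Big(\frac{kw}{Mn}\Big).$$
The last term is $o(W^{-2})$, and $W=(1-o(1))\ln N$ by (\ref{size}). $\Box$

\section{The Lower Bound}
For $y\in A$, let $\tilde P(\cdot|y)$ be the distribution proportional to $p(x)e^{\imath(x,y)}$. Let $V_0$ be the minimum over $y$ of the variance of $\imath(\cdot,y)$ under $\tilde P(\cdot|y)$, and put
$$K_-=\frac{\pi^2V_0}{2\lambda}.$$
Since $q$ is not a point mass, $e^{-\lambda}\le Z(x)<1$ for all $x$. Thus $\imath(y,y)>0\ge\imath(x,y)$ for $x\ne y$, and so $V_0>0$.

Let $\varrho(t)$ be the probability that the range (maximum minus minimum) of a standard Brownian motion on $[0,t]$ is at most $1$. The range has a continuous distribution, and $\ln\varrho(t)\sim-\pi^2t/2$ as $t\to\infty$ \cite{Feller}.

\begin{lemma}
Fix $K>0$ and let $L\to\infty$. Take $\lceil KL^2\rceil$ independent random variables, bounded by a fixed constant and with variances at least $V_0$. The probability that their partial sums, including the empty sum, have range at most $(1+o(1))L$ is at most $\varrho(KV_0)+o(1)$, uniformly over such variables.
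\end{lemma}

{\it Proof.} Let $m_t$ and $v_t$ be the mean and variance of the $t$th partial sum. By Skorokhod's embedding \cite[Section 37]{Bill}, the centred sums can be realized as $B(\tau_t)$, where $B$ is a Brownian motion. The sequence $\tau_t-v_t$ has independent centred increments with bounded variances. Kolmogorov's inequality gives $\max_t|\tau_t-v_t|=O(L)$ in probability. Hence the partial sums differ from $B(v_t)+m_t$ by $o(L)$ in probability, uniformly in $t$.

The vectors with range at most a given number form a symmetric convex set. Anderson's inequality \cite{Anderson} says that translating a centred Gaussian vector cannot increase the probability of such a set. So we may drop $m_t$. The points $v_t$ have bounded gaps and reach at least $KV_0L^2$. Thus the range of the values $B(v_t)$ is at least that of $B$ on $[0,KV_0L^2]$, less $o(L)$ in probability. Brownian scaling completes the proof. $\Box$

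\begin{theorem}
Let $p$ be positive on $A$, with entropy greater than $R$ bits. Uniformly over graphs $G$ with at most $N$ vertices and $2^R$ outgoing edges per vertex,
$$D(G)\ge D(R)+\frac{K_--o(1)}{(\ln N)^2}\qquad(N\to\infty).$$
\end{theorem}

{\it Proof.} Fix $0<c<\pi^2V_0/2$, and choose $K$ so large that $cK+\ln\varrho(KV_0)<0$. Put
$$L=\ln N,\qquad J=\lceil L^2\rceil,\qquad T=J\lceil KL^2\rceil,\qquad\epsilon=c/L^2.$$
For a path with labels $y_1,y_2,\ldots$, put $S_t=\sum_{i\le t}(\imath(X_i,y_i)-r)$, where the $X_i$ are again single source letters.

There are at most $Ne^{rt}$ paths of length $t$. By (\ref{kkt}), $p(x)\le e^{-\imath(x,y)}\tilde P(x|y)$. Suppose that to each such path we attach an event ${\cal E}$ on which $S_t\ge u$. The union bound gives
\begin{equation}
\Pr[\mbox{some path has its event}]\le Ne^{-u}\max_{\rm paths}\tilde P({\cal E}\mid y_1,\ldots,y_t).
\label{union}
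\end{equation}
Put $H=L+4\ln T$, and apply (\ref{union}) to each subinterval of $\{1,\ldots,T\}$. Except with probability $T^{-2}$, every path satisfies
\begin{equation}
S_{t'}-S_t\le H\qquad(0\le t\le t'\le T).
\label{rise}
\end{equation}

Suppose that a path satisfies (\ref{rise}) and has $S_T\ge-\epsilon T$. Then $S_t$ always lies within $H$ of its running minimum, and that minimum falls by at most $\epsilon T+H=O(J)$ in total. Split the time into $J$ windows of length $\lceil KL^2\rceil$. In all but $O(J/\sqrt L)$ of them the minimum falls by at most $\sqrt L$. In each such window the range of $S$ is at most $H+\sqrt L=(1+o(1))L$.

The exceptional windows can be chosen in $e^{o(J)}$ ways. Under $\tilde P$, the increments in different windows are independent. By (\ref{union}) and Lemma 4, such a path exists with probability at most
$$Ne^{\epsilon T}e^{o(J)}\big(\varrho(KV_0)+o(1)\big)^{(1-o(1))J}=\exp\big(J\,[cK+\ln\varrho(KV_0)+o(1)]\big).$$
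This is less than $T^{-2}$ for large $N$.

Thus, except with probability $2T^{-2}$, all paths have $S_T<-\epsilon T$. Since $S_T=O(T)$ always, $E\max S_T\le-(1-o(1))\epsilon T$. On the other hand, $r=-\lambda D-E\ln Z(X_1)$, so
$$E\max S_T=\lambda DT-\lambda E\min\sum_{t=1}^Td(X_t,y_t).$$
A long path splits into paths of length $T$, so $D(G)\ge T^{-1}E\min\sum_td(X_t,y_t)$. Therefore $D(G)\ge D+(1-o(1))c/(\lambda L^2)$. Now let $c$ increase to $\pi^2V_0/2$. $\Box$

\section{Example: equiprobable source}
Let the letters of $A$ be equiprobable, with $2^R<|A|$. Then $q$ is uniform, and $D=D(R)$ is the root in $(0,1-1/|A|)$ of
$$\ln|A|+D\ln D+(1-D)\ln(1-D)-D\ln(|A|-1)=R\ln2.$$
The function $Z$ is constant, and the test channel changes each letter with probability $D$. So
$$\lambda=\ln\frac{(|A|-1)(1-D)}{D},\qquad U=D(1-D),\qquad V=V_0=\lambda^2U.$$
The constants $K_+$ and $K_-$ coincide, and Theorems 1 and 2 give
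$$D(G_N)=D(R)+\Big(\frac{\pi^2}{2}\,\lambda D(1-D)+o(1)\Big)\frac1{(\ln N)^2}.$$
The same formula holds for the best graph with at most $N$ vertices. The ratio of the two excess distortions therefore tends to $1$.

Take $|A|=4$ and $R=1$, as in \cite{KL}, where an eight-vertex de Bruijn graph was shown to have distortion $452/1809\approx0.2499$. Here $D(1)\approx0.1893$ and $\lambda\approx2.553$, so $K_+=K_-\approx1.93$. As $\varepsilon\to0$, a graph whose distortion is within $\varepsilon$ of $D(1)$ needs
$$\log_2N\ge(1-o(1))\,C/\sqrt\varepsilon,\qquad C=\sqrt{K_-}/\ln2\approx2.01.$$
The graph of Section 2 reaches this distortion with $\log_2N=(1+o(1))C/\sqrt\varepsilon$, and each of its edges is computed in time polynomial in $1/\varepsilon$.

\end{document}
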